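# A Short Proof That Maximum Set Estimators and Minimax Estimators Coincide

Claude

*Autonomous unpublished manuscript*

***Abstract*—A maximum parameter set (MPS) estimator meets a prescribed error level on the largest possible member of a family of parameter sets. Ben-Haim and Eldar proved that, for a continuous error function and nested, compact, linearly expanding sets, MPS and minimax estimators coincide at matching error levels, provided that the minimax error increases strictly with the size of the set. We obtain both directions of this theorem from one inequality and its case of equality. The proof needs no enlargement of the parameter set, no uniform continuity, and no compactness. For linear estimators in a regression model with full column rank and positive definite noise covariance, we also give short proofs of strict increase for the mean-squared error and the regret. The result for the regret, previously stated for a restricted class of ellipsoids, holds for every family of the above type.**

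***Index Terms*—Linear estimation, maximum set estimation, minimax estimation, regret.**

## I. Introduction

The error made in estimating a deterministic vector $\mathbf{x}$ generally depends on $\mathbf{x}$. A performance guarantee therefore consists of an error level and a set of parameters on which that level is respected. The *minimax* approach fixes the set and lowers the level. The *maximum parameter set* (MPS) approach of Ben-Haim and Eldar [1] fixes the level and enlarges the set. Their central result [1, Th. 2] states that the two approaches select the same estimators when the minimax error is strictly increasing in the radius of the set.

The proof in [1] consists of two arguments by contradiction. To show that an MPS estimator is minimax, it takes a hypothetical better estimator and extends its guarantee to a slightly larger set. This requires continuity uniformly over a compact set, and is followed by a comparison of two radii. To show that a minimax estimator is an MPS estimator, it rules out competitors with a larger radius.

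Related correspondences appear elsewhere. MPS estimation comes from information-gap decision theory [2], whose relation to worst-case design is discussed in [3], [4]. Maximizing the covered uncertainty set is studied as inverse robust optimization in [5]. A different satisficing criterion is linked to minimax solutions, under convexity and compactness assumptions, in [6]. The closest general result is that of Aravkin, Burke, and Friedlander [7, Th. 2.1]. It says that if a constrained minimization problem has solutions, and the constraint is active at all of them, then exchanging objective and constraint at the optimal level preserves the solution set.

Our observation is that the first and longer half of the proof in [1] can be dropped. The second half amounts to an upper bound on the radius that any estimator can cover, and the estimators attaining this bound are exactly the minimax estimators. The bound is thus taken from [1]; the simplification lies in reading both implications from its case of equality. The argument is in the spirit of [7], but no result of [1] or [7] is invoked.

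Section II shows the idea in a scalar example. Section III gives the definitions and the general proof, and can be read on its own. In Section IV we verify strict increase for the mean-squared error (MSE) and the regret, which recovers [1, Th. 3] and extends [1, Th. 5]. Section V compares the proofs.

Boldface lowercase and uppercase letters stand for vectors and matrices, respectively. We write $(\cdot)^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm, and $s_+=\max\{s,0\}$.

## II. MPS Estimation: A Scalar Example

Let $y=x+w$, where $w$ has zero mean and unit variance, and let $\hat x=gy$ with $g$ real. The largest MSE over $|x|\le L$ is

$$
g^2+(1-g)^2L^2=\frac{L^2}{1+L^2}+(1+L^2)(g-g_L)^2,\qquad g_L=\frac{L^2}{1+L^2}. \tag{1}
$$

Hence $g_L$ is the minimax gain. Now prescribe the minimax error $\epsilon_m=L^2/(1+L^2)$ as the error level. A gain with $g^2>\epsilon_m$ fails even at $x=0$. Any other gain meets the requirement exactly for $|x|\le\hat L$, where, by (1),

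$$
\hat L^2=\frac{\epsilon_m-g^2}{(1-g)^2}=L^2-(1+L^2)\left(\frac{g-g_L}{1-g}\right)^2. \tag{2}
$$

Thus $\hat L\le L$, with equality precisely for the minimax gain. We next prove this statement in general.

## III. The General Equivalence

### A. Definitions

We use the setting of [1, Sec. III]. Let $\mathcal E$ be an arbitrary class of estimators, not necessarily linear.

*Definition 1:* An *error function* is a real-valued function $\epsilon(\hat{\mathbf x},\mathbf x)$ on $\mathcal E\times\mathbb C^m$ that is continuous in $\mathbf x$. A *class of parameter sets* is a family $\{\mathcal U_t\}_{t\ge0}$ of nonempty compact subsets of $\mathbb C^m$ that is strictly increasing under inclusion and satisfies

$$
\mathcal U_t=(t/L)\,\mathcal U_L,\qquad t,L>0. \tag{3}
$$

*Definition 2:* The *worst-case error* of $\hat{\mathbf x}$ and the *minimax error* at radius $t$ are

$$
R(\hat{\mathbf x},t)=\max_{\mathbf x\in\mathcal U_t}\epsilon(\hat{\mathbf x},\mathbf x),\qquad e(t)=\min_{\hat{\mathbf x}\in\mathcal E}R(\hat{\mathbf x},t). \tag{4}
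$$

An estimator attaining the minimum is *minimax* over $\mathcal U_t$. As in [1, Eq. (25)], the definition of $e$ presupposes that minimax estimators exist.

*Definition 3:* Given a maximum error $\epsilon_m$, the *parameter robustness* of $\hat{\mathbf x}$ is

$$
\hat L(\hat{\mathbf x})=\sup\{t\ge0: R(\hat{\mathbf x},t)\le\epsilon_m\}. \tag{5}
$$

An *MPS estimator* is a maximizer of $\hat L$ over $\mathcal E$. We use the usual convention $\sup\emptyset=-\infty$, so that an estimator that fails even on $\mathcal U_0$ ranks last.

### B. Equivalence of the Two Criteria

The following is [1, Th. 2].

*Theorem 1:* In the setting of Definitions 1–3, suppose that $e$ is strictly increasing. Let $L\ge0$ and $\epsilon_m=e(L)$. Then an estimator is an MPS estimator if and only if it is minimax over $\mathcal U_L$.

*Proof:* Since a minimax estimator exists, it suffices to show that every $\hat{\mathbf x}\in\mathcal E$ satisfies

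$$
\hat L(\hat{\mathbf x})\le L,\quad\text{with equality if and only if $\hat{\mathbf x}$ is minimax over $\mathcal U_L$.} \tag{6}
$$

Let $S$ be the set in (5), so that $\hat{\mathbf x}$ is minimax over $\mathcal U_L$ exactly when $L\in S$. Each $t\in S$ has $e(t)\le R(\hat{\mathbf x},t)\le e(L)$, and hence $t\le L$. Thus $\sup S\le L$, with equality if $L\in S$.

Conversely, let $\sup S=L$. If $L=0$, then $S=\{0\}$. If $L>0$, choose positive $t_k\in S$ tending to $L$. For each $\mathbf x\in\mathcal U_L$ we have $(t_k/L)\mathbf x\in\mathcal U_{t_k}$, so

$$
\epsilon(\hat{\mathbf x},\mathbf x)=\lim_{k\to\infty}\epsilon\big(\hat{\mathbf x},(t_k/L)\mathbf x\big)\le e(L). \tag{7}
$$

In both cases $L\in S$. ■

### C. Role of the Assumptions

Compactness served only to write a maximum in (4). If (4) is read with a supremum and an infimum, the same proof applies to nonempty sets satisfying (3) in any real or complex vector space. At a given radius $L$, it needs only the following:

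1) A minimax estimator over $\mathcal U_L$ exists.
2) $e(t)>e(L)$ for all $t>L$.
3) $\epsilon(\hat{\mathbf x},\mathbf x)\le\liminf_{s\uparrow1}\epsilon(\hat{\mathbf x},s\mathbf x)$ for all $\hat{\mathbf x}\in\mathcal E$ and $\mathbf x\in\mathcal U_L$.

The enlargement step of [1] is unavailable in this generality. For example, take $\mathcal U_t=\{\mathbf x\in\mathbb C^2:|x_1|\le t\}$ and the continuous error $|x_1|+\min\{1,|x_2|(|x_1|-1)_+\}$. Its worst-case value is $1$ on $\mathcal U_1$, but exceeds $2$ on every larger $\mathcal U_t$.

Neither 2) nor 3) can simply be omitted. Let $\mathcal U_t=\{x\in\mathbb C:|x|\le t\}$ and $L=1$, and let $\mathcal E$ contain two estimators. If their errors are $0$ and $(|x|-1)_+$, then only 2) fails. Both estimators are minimax, but only the first is an MPS estimator. If instead both errors equal $|x|$, except that the second is increased by $1$ on $|x|\ge1$, then only 3) fails. Now both are MPS estimators, but only the first is minimax.

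## IV. Application to Specific Error Functions

We now verify the hypothesis of Theorem 1 for the model $\mathbf y=\mathbf H\mathbf x+\mathbf w$, where $\mathbf H$ has full column rank and $\mathbf w$ has zero mean and positive definite covariance $\mathbf C_{\mathbf w}$. Let $\mathcal E$ be the class of all linear estimators $\hat{\mathbf x}=\mathbf G\mathbf y$, each identified with its matrix $\mathbf G$. Put

$$
v(\mathbf G)=\operatorname{Tr}(\mathbf G\mathbf C_{\mathbf w}\mathbf G^*),\qquad \mathbf Q=\mathbf H^*\mathbf C_{\mathbf w}^{-1}\mathbf H .
$$

Then $v$ is a positive definite quadratic form, and $\mathbf Q$ is a positive definite matrix. The MSE is

$$
\epsilon(\mathbf G,\mathbf x)=v(\mathbf G)+\|(\mathbf I-\mathbf G\mathbf H)\mathbf x\|^2, \tag{8}
$$

and the regret of [8] is

$$
\epsilon(\mathbf G,\mathbf x)=v(\mathbf G)+\|(\mathbf I-\mathbf G\mathbf H)\mathbf x\|^2-\frac{\|\mathbf x\|^2}{1+\mathbf x^*\mathbf Q\mathbf x}. \tag{9}
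$$

Since $\mathcal U_0\subset t\,\mathcal U_1$ for all $t>0$ and $\mathcal U_1$ is bounded, we have $\mathcal U_0=\{\mathbf 0\}$. Hence $\mathcal U_t=t\,\mathcal U_1$ for all $t\ge0$, and for $t>0$ this set contains both $\mathbf 0$ and a nonzero vector. For either error function, $R(\mathbf G,t)$ is finite and convex in $\mathbf G$, hence continuous. It is also at least $\epsilon(\mathbf G,\mathbf 0)=v(\mathbf G)$, which tends to infinity with $\mathbf G$. Minimax estimators therefore exist.

Both proofs below compare a minimax matrix $\mathbf G$ with a multiple $\theta\mathbf G$. The benefit of shrinkage is classical [9], [10], and it is exploited for the least-squares estimator in [1, Lemma 1]. We apply it to the minimax estimator itself.

### A. Mean-Squared Error

*Theorem 2:* In the above linear model, with the MSE (8) and any class of parameter sets as in Definition 1, $e$ is strictly increasing. Hence, for every $L\ge0$, the linear MPS estimators for $\epsilon_m=e(L)$ are exactly the linear minimax estimators over $\mathcal U_L$.

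*Proof:* We have $R(\mathbf G,t)=v(\mathbf G)+t^2b(\mathbf G)$, where $b(\mathbf G)=\max_{\mathbf x\in\mathcal U_1}\|(\mathbf I-\mathbf G\mathbf H)\mathbf x\|^2$. Let $0\le L<M$, and let $\mathbf G$ be minimax over $\mathcal U_M$. If $b(\mathbf G)=0$, then $\mathbf G\mathbf H\mathbf x=\mathbf x$ on $\mathcal U_M$, so that $\mathbf G\ne\mathbf 0$ and, for real $\theta$,

$$
R(\theta\mathbf G,M)=\theta^2v(\mathbf G)+(1-\theta)^2\max_{\mathbf x\in\mathcal U_M}\|\mathbf x\|^2. \tag{10}
$$

The derivative at $\theta=1$ is $2v(\mathbf G)>0$, contradicting the optimality of $\mathbf G$. Hence $b(\mathbf G)>0$, and $e(L)\le R(\mathbf G,L)<R(\mathbf G,M)=e(M)$. Theorem 1 gives the equivalence. ■

### B. Regret

In [1, Th. 5], the regret is treated for ellipsoids $\mathbf x^*\mathbf T\mathbf x\le L^2$ whose weighting matrix $\mathbf T$ shares an eigenvector basis with $\mathbf Q$. That proof uses a structure theorem from [8] and the Karush–Kuhn–Tucker conditions. The next argument needs neither, and covers all the sets of Definition 1.

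*Theorem 3:* In the above linear model, consider the regret (9) and any class of parameter sets as in Definition 1. Let $\kappa=\max_{\mathbf x\in\mathcal U_1}\mathbf x^*\mathbf Q\mathbf x$. For $0\le L<M$,

$$
e(L)\le\theta\,e(M)<e(M),\qquad\text{where }\ \theta=\frac{L^2(1+\kappa M^2)}{M^2(1+\kappa L^2)}. \tag{11}
$$

Hence, for every $L\ge0$, the linear MPS estimators for $\epsilon_m=e(L)$ are exactly the linear minimax estimators over $\mathcal U_L$.

*Proof:* Put $\tau=L^2/M^2$. Then $1-\theta=(1-\tau)/(1+\kappa L^2)$, so that $0\le\theta<1$ and

$$
\theta\,\frac{1-\tau}{1+\kappa M^2}=(1-\theta)\tau. \tag{12}
$$

Let $\mathbf G$ be minimax over $\mathcal U_M$. Any $\mathbf z\in\mathcal U_L$ can be written as $\sqrt\tau\,\mathbf x$ with $\mathbf x\in\mathcal U_M$. Set $q=\mathbf x^*\mathbf Q\mathbf x\le\kappa M^2$ and $d=\tau q\|\mathbf x\|^2/(1+\tau q)\ge0$. Substitution in (9) gives $\epsilon(\mathbf 0,\mathbf z)=\tau d$ and

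$$
\begin{aligned}
\epsilon(\mathbf G,\mathbf z)&=\tau\,\epsilon(\mathbf G,\mathbf x)+(1-\tau)\,\epsilon(\mathbf G,\mathbf 0)-\frac{1-\tau}{1+q}\,d\\
&\le e(M)-\frac{1-\tau}{1+\kappa M^2}\,d,
\end{aligned} \tag{13}
$$

where the inequality uses $\mathbf x,\mathbf 0\in\mathcal U_M$. By convexity in $\mathbf G$,

$$
\epsilon(\theta\mathbf G,\mathbf z)\le\theta\,\epsilon(\mathbf G,\mathbf z)+(1-\theta)\,\epsilon(\mathbf 0,\mathbf z)\le\theta\,e(M), \tag{14}
$$

since the terms containing $d$ cancel by (12). Thus $e(L)\le\theta\,e(M)$.

It remains to check that $e(M)>0$. If $\mathbf G\ne\mathbf 0$, then $\epsilon(\mathbf G,\mathbf 0)=v(\mathbf G)>0$. If $\mathbf G=\mathbf 0$, then $\epsilon(\mathbf G,\mathbf x)=q\|\mathbf x\|^2/(1+q)>0$ for any nonzero $\mathbf x\in\mathcal U_M$. This proves (11), and Theorem 1 gives the equivalence. ■

## V. Discussion

The proof of Theorem 1 has two steps, the bound $\hat L\le L$ and the pointwise limit (7). The original proof needs both. The bound is the content of [1, Eqs. (28)–(29)]. The limit is used tacitly in [1, Eq. (26)], where an estimator is taken to meet the error requirement at the supremal radius itself. The remaining steps of that proof, namely the hypothetical better estimator, the uniform enlargement of the parameter set, and the identification of two radii, have been removed with nothing added in their place.

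Going through the exchange principle of [7] would not shorten the argument. Applied to pairs $(\hat{\mathbf x},t)$, it requires checking that the constraint $t\ge L$ is active, which is our first step. One must then pass from optimal pairs to maximizers of the supremum (5), which is our second. By (6), these two steps already prove the theorem.

For the linear model of Section IV, strict increase follows from scalar shrinkage, with no need to know the form of the minimax estimator. This is why the equivalence for the regret extends to boxes, arbitrary ellipsoids, and nonconvex sets satisfying Definition 1.
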